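# Robust functional regression with unknown scale under strong mixing at any rate

Claude

*Autonomous unpublished manuscript*

*Régression fonctionnelle robuste à échelle inconnue sous mélange fort de vitesse quelconque*

**Abstract.** We study local M-estimators with a bounded monotone score and an estimated scale, when the target and the scale are uniquely defined. Consistency is meant in probability, at an independent point drawn from the design law. In every separable semi-metric space, a single partitioning estimator is consistent for all stationary strongly mixing processes, whatever the mixing rate. In $\mathbb R^p$, a kernel estimator with bandwidth $h_n\to0$ has this property if and only if $nh_n^p$ grows at least like a power of $n$. The classical condition $nh_n^p\to\infty$ suffices for all processes with $\alpha(k)\le a_k$, where $a_k$ is nonincreasing, if and only if $\sum a_k/k<\infty$. We also prove asymptotic normality, with undersmoothing, in a smooth location–scale model whose errors are symmetric and independent of the past. Finally, we find the minimax sample size over a Hölder class of conditional densities when $\alpha(k)\le k^{-\gamma}$, $0<\gamma<1$.

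## 1. Introduction

Consider a strictly stationary sequence $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$. The response $Y_i$ is real, and $X_i$ has law $\mu$ on a separable semi-metric space $(\mathcal F,d)$. The robust regression $\theta(x)$ is the root in $t$ of

$$\mathbb E\Big[\psi\Big(\frac{Y-t}{\sigma(x)}\Big)\,\Big|\,X=x\Big]=0,\tag{1.1}$$

where $\psi$ is a score function and $\sigma(x)$ is an unknown conditional scale.

Boente and Vahnovan [2] studied the kernel estimator of $\theta$ for independent data. Attouch, Kaid and Louhab [1] state its asymptotic normality for ergodic data, in the framework of Laïb and Louani [13]. The attraction of this framework is that it asks for no mixing rate and no joint small-ball condition. It also keeps the bandwidth condition $n\mu(B(x,h_n))\to\infty$ of the independent case. It relies, however, on the law of large numbers

$$\frac1{n\mu(B(x,r))}\sum_{i=1}^n\mathbb P\big(X_i\in B(x,r)\mid Z_1,\dots,Z_{i-1}\big)\longrightarrow1.\tag{1.2}$$

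For fixed $r$ this follows from ergodicity, but the estimator needs it at $r=h_n$. Moreover, Nobel [15] showed that no regression estimator is consistent for all ergodic processes. It is therefore natural to ask how much dependence local estimation really tolerates.

For independent data in $\mathbb R^p$, the conditions $h_n\to0$ and $nh_n^p\to\infty$ give universal consistency (Stone [19], Devroye and Wagner [6]). For metric spaces, see Györfi and Weiss [9]. Under strong mixing, the results known to us tie the smoothing parameter to the mixing rate (Györfi et al. [8], Irle [12], Ferraty and Vieu [7], Steinwart et al. [18]). Without assumptions on the joint laws, the best tool is Rio's bound [17, Chapter 1] on the integrated variance, of order $(nh_n^p)^{-1}\sum_{k<n}\alpha(k)$. It recovers the classical bandwidths when $\sum\alpha(k)<\infty$. When $\alpha(k)\asymp(\log k)^{-2}$, it allows only $h_n^{-p}=o(\log^2n)$.

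We show that the relevant quantity is much smaller, namely $A_n\asymp1+\sum_{k\le n}\alpha(k)/k$. Suppose that the smoothing bias vanishes, which is a condition on $\mu$ and the weights alone. Then the estimator is consistent, and (1.2) holds at $r=h_n$ for $\mu$-most $x$, as soon as the logarithm of the expected window count is large compared with $A_n$. Both statements can fail, for any nonatomic design and shrinking windows, when that logarithm is at most $A_n/24$. In the example above, every bandwidth with $h_n^{-p}=o(n)$ is thus admissible. Since $A_n=o(\log n)$ for every strongly mixing process, one estimator serves for all of them. The main tool is a dimension-free $L\log L$ inequality, Proposition 4.1, which replaces the variance bound.

Section 2 defines the estimator. Section 3 gives the hypotheses, the results and some comments. The proofs are in Section 4.

## 2. The robust estimator and its scale

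Let $F(\cdot|x)$ be the conditional law of $Y$ given $X=x$, and let $m(x)$ be its median. As scale $\sigma(x)$ we take the median of $|Y-m(x)|$ under $F(\cdot|x)$.

Given measurable weights $W_n:\mathcal F^2\to[0,1]$, put

$$\widehat F(y|x)=\frac{\sum_{i=1}^nW_n(x,X_i)\mathbb 1\{Y_i\le y\}}{\sum_{i=1}^nW_n(x,X_i)}.$$

Let $\widehat m(x)$ be the lower median of $\widehat F(\cdot|x)$, and let $\widehat s(x)$ be the lower median of $|y-\widehat m(x)|$ under this law. The estimator $\widehat\theta(x)$ is the smallest root in $t$ of

$$\int\psi\Big(\frac{y-t}{\widehat s(x)}\Big)\widehat F(dy|x)=0.$$

We say that the window at $x$ is empty if all the $W_n(x,X_i)$ vanish. Quantities left undefined by an empty window, or by $\widehat s(x)=0$, are set to $0$.

Two choices of weights will be used.

- *Kernel weights:* $W_n(x,z)=K(d(x,z)/h_n)$, where $h_n\to0$ and $c\mathbb 1_{[0,1/2]}\le K\le\mathbb 1_{[0,1]}$ for some $c>0$.
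- *Cell weights:* fix a dense sequence $(x_j)$ and integers $M_n\to\infty$. Put $W_n(x,z)=1$ if $x$ and $z$ have the same nearest point among $x_1,\dots,x_{M_n}$, and $W_n(x,z)=0$ otherwise. Ties go to the smallest index.

## 3. Main results

The letters $c,C$ denote positive constants whose values may change. We write $\mathbb P^*=\mathbb P\otimes\mu$ for the joint law of the sample and an independent evaluation point. Put

$$\alpha(k)=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(Z_i,i\le0),\ B\in\sigma(Z_i,i\ge k)\big\},$$

$$\phi_n(x)=\int W_n(x,z)\mu(dz),\qquad \mathcal K_ng(x)=\frac1{\phi_n(x)}\int W_n(x,z)g(z)\mu(dz).$$

We use the following hypotheses.

**H1.** $\alpha(k)\le a_k$ for $k\ge1$, where $1=a_0\ge a_1\ge\dots\ge0$. We set
$$A_n=\sum_{k=0}^{n-1}\frac{a_k}{k+1}.$$

**H2.** $\phi_n>0$ $\mu$-a.e., and $\mathcal K_ng\to g$ in $L^1(\mu)$ for every bounded Borel function $g$.

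**H3.** $\log(n\phi_n(x))/A_n\to+\infty$ in $\mu$-measure.

**H4.** (i) $\psi$ is bounded, continuous, odd, nondecreasing and not identically zero.
(ii) For $\mu$-a.e. $x$, the medians $m(x)$ and $\sigma(x)$ are unique, $\sigma(x)>0$, and (1.1) has a unique root.

**H5.** $\psi$ is of class $\mathcal C^1$ and $(1+|u|)\psi'(u)$ is bounded.

**H6.** (i) $Y_i=\theta(X_i)+\sigma(X_i)\epsilon_i$, where $\epsilon_i$ is symmetric and independent of $(X_i,(Z_j)_{j<i})$, and $\mathbb E\psi'(\epsilon_1)>0$.
(ii) $\sigma$ is continuous and $\theta$ is Hölder of order $\beta\in(0,1]$.
(iii) The nonzero values of $W_n$ are at least $c$, and $W_n(x,z)=0$ when $d(x,z)>h_n$. Here $h_n\to0$ and $nh_n^{2\beta}\phi_n(x)\to0$ in $\mu$-measure.

**Comments on the hypotheses.** Hypothesis H2 says that the bias vanishes, and it does not involve the dependence. It is checked as in [19], by means of

$$w_n(z)=\int\frac{W_n(x,z)}{\phi_n(x)}\,\mu(dx).$$

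If the $w_n$ are uniformly bounded, so are the operators $\mathcal K_n$ on $L^1(\mu)$. It is then enough to test H2 on bounded Lipschitz functions.

For cell weights, $w_n\le1$ and $\mathcal K_n$ is a conditional expectation. A bounded Lipschitz function is the pointwise limit of its values at the nearest $x_j$, $j\le M_n$. Hence H2 holds in every space and for every $\mu$.

For kernel weights, $\phi_n\ge c\mu(E)$ on any set $E$ of diameter at most $h_n/2$. So the $w_n$ are uniformly bounded, and H2 holds for every $\mu$, if $\mathcal F$ is doubling. This covers $\mathbb R^p$ and semi-metrics built from finitely many projections. In any space, H2 also holds under the usual uniform small-ball assumption that $\sup\phi_n/\inf\phi_n$ stays bounded on the support of $\mu$. In general, differentiation along balls can fail in Hilbert space (Preiss [16]).

For cell weights, $\int\phi_n^{-1}d\mu\le M_n$. For kernel weights in $\mathbb R^p$, $\int_Q\phi_n^{-1}d\mu\le C_Qh_n^{-p}$ for every bounded set $Q$. By Markov's inequality, H3 holds in these two cases if, respectively,

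$$\frac{\log(n/M_n)}{A_n}\to\infty,\qquad\frac{\log(nh_n^p)}{A_n}\to\infty.\tag{3.1}$$

Hypothesis H6 is used only for asymptotic normality.

**Theorem 3.1.** *Under H1–H3, for every bounded Borel function $g$,*

$$\frac1{n\phi_n(x)}\sum_{i=1}^nW_n(x,X_i)g(Y_i)\longrightarrow\mathbb E[g(Y)|X=x]\quad\text{in }L^1(\mathbb P^*).\tag{3.2}$$

*If H4 also holds, then $\widehat s\to\sigma$ and $\widehat\theta\to\theta$ in $\mathbb P^*$-probability.*

The next result shows that $A_n$ is the right order in H3.

**Theorem 3.2.** *Let $(a_k)$ be any sequence as in H1, and let $P$ be any law on $\mathcal F\times\mathbb R$. There is a stationary random partition of $\mathbb Z$ with the following properties.*

*(i) The stationary sequence obtained by giving each class an independent draw from $P$ satisfies $\alpha(k)\le a_k$ for all $k\ge1$.*

*(ii) The number $D_n$ of classes meeting $\{1,\dots,n\}$ satisfies $\mathbb ED_n\le n^*:=6ne^{-A_n/24}$ for all $n$.*

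*For this sequence and any weights, the window at $x$ is empty with probability at least*

$$\big(1-\mu\{z:W_n(x,z)>0\}\big)^{n^*}.\tag{3.3}$$

Call the estimator *universal* for a class of stationary processes if $\widehat\theta\to\theta$ in $\mathbb P^*$-probability for every process of the class that satisfies H4(ii).

**Corollary 3.3.** *Assume H4(i).*

*(i) In every separable semi-metric space, cell weights with $M_n\le n^{1-\eta}$ for some $\eta>0$ give an estimator that is universal for all strongly mixing processes. For processes with $\sum\alpha(k)/k<\infty$, the condition $M_n=o(n)$ suffices.*

*(ii) In $\mathbb R^p$, the kernel estimator is universal for all strongly mixing processes if and only if*
$$\liminf_n\frac{\log(nh_n^p)}{\log n}>0.$$

*(iii) Fix $(a_k)$ as in H1. In $\mathbb R^p$, all kernel estimators with $nh_n^p\to\infty$ are universal for the class $\{\alpha(k)\le a_k\}$ if and only if $\sum_{k\ge1}a_k/k<\infty$.*

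In the location–scale model, asymptotic normality needs no further mixing condition.

**Theorem 3.4.** *Assume H1–H6, and put*

$$\kappa_n(x)=\frac{\int W_n^2(x,z)\mu(dz)}{\phi_n(x)},\qquad v_n(x)=\kappa_n(x)\,\sigma^2(x)\,\frac{\mathbb E\psi^2(\epsilon_1)}{(\mathbb E\psi'(\epsilon_1))^2}.$$

*Then the Kolmogorov distance between $N(0,1)$ and the law of*

$$\Big(\frac{n\phi_n(x)}{v_n(x)}\Big)^{1/2}\big(\widehat\theta(x)-\theta(x)\big)$$

*tends to zero in $\mu$-measure, as a function of $x$.*

We turn to rates. Let $\mathcal F$ be totally bounded, $0<\gamma<1$ and $0<\beta\le1$. Let $f_0$ be a symmetric density whose logarithm is 1-Lipschitz, for instance the Cauchy density. Let $\mathcal C$ be the class of stationary processes with $\alpha(k)\le k^{-\gamma}$ whose conditional densities satisfy

$$\tfrac12f_0\le f(\cdot|x)\le2f_0,\qquad\|f(\cdot|x)-f(\cdot|z)\|_1\le d(x,z)^\beta$$

for $x,z$ in a set of full $\mu$-measure. For $0<\delta\le1/2$, choose a largest subset $\mathcal N_\delta$ of $\mathcal F$ with mutual distances at least $\delta^{1/\beta}$, and put

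$$n(\delta)=|\mathcal N_\delta|\,\delta^{-1-1/\gamma}.$$

**Theorem 3.5.** *Assume H4(i) and H5.*

*(i) If $n\ge n(\delta)$, the estimator built on the nearest-point cells of $\mathcal N_\delta$ satisfies*
$$\sup_{\mathcal C}\mathbb P^*(|\widehat\theta-\theta|>t)\le C\delta/t,\qquad0<t\le1,$$
*where $C$ depends only on $\gamma$, $\psi$ and $f_0$.*

*(ii) If $n\le n(\delta)/4$, every estimator $\widetilde\theta$ satisfies $\sup_{\mathcal C}\mathbb P^*(|\widetilde\theta-\theta|\ge\delta/8)\ge1/4$.*

**Comments on the results.** Take the uniform kernel and $g=1$. The left sides of (3.2) and of (1.2) at $r=h_n$ then differ by a martingale with second moment at most $1/(n\phi_n(x))$. So H1–H3 give (1.2) at $r=h_n$ in $\mathbb P^*$-probability. Theorem 3.2 shows that this property does not follow from $n\phi_n\to\infty$ and strong mixing, and hence not from ergodicity.

On $[0,1]^p$, Theorem 3.5 gives the minimax rate $n^{-1/(1+1/\gamma+p/\beta)}$ in probability. The variance bound gives only the slower rate $n^{-\gamma/(2+p/\beta)}$.

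The two equivalences in Corollary 3.3 are exact. For a given rate with $A_n\to\infty$, we locate the threshold for $\log(nh_n^p)$ only at the order $A_n$. The case where $\log(nh_n^p)/A_n$ tends to a finite limit greater than $1/24$ is not decided here.

## 4. Proofs

We use two known facts.

**(F1)** Let $U,V$ be bounded random elements of a separable Hilbert space, measurable with respect to $\sigma$-fields whose strong mixing coefficient is $\alpha$. Then
$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le C\alpha\|U\|_\infty\|V\|_\infty,$$
with $C$ absolute. This consequence of Grothendieck's inequality is due to Dehling and Philipp [5].

**(F2)** The pair formed by a sequence and an independent copy has strong mixing coefficients at most $2\alpha(k)$ (Bradley [4, Section 5]).

### 4.1. An $L\log L$ inequality

**Proposition 4.1.** *Assume H1. Let $\lambda$ be a measure on $\mathcal F$ of total mass at most $M<\infty$. Let $v$ be measurable, with $|v|\le1$ and $\int|v(x,z)|\lambda(dx)\le1$ for all $z\in\mathcal F\times\mathbb R$. Put $S_n(x)=\sum_{i=1}^n\big(v(x,Z_i)-\mathbb Ev(x,Z_i)\big)$. Then, for every integer $T\ge1$,*

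$$\mathbb E\int|S_n|\log\Big(1+\frac{|S_n|}T\Big)d\lambda\le Cn\,\Sigma_{n,T},\qquad\Sigma_{n,T}=\sum_{k=0}^{n-1}\frac{a_k}{T+k},\tag{4.1}$$

*with $C$ absolute. Consequently $\Delta=n^{-1}\mathbb E\int|S_n|d\lambda$ satisfies*

$$\Delta\log\Big(1+\frac{n\Delta}{MT}\Big)\le C\,\Sigma_{n,T}.\tag{4.2}$$

Multiplying (4.1) by $T$ and letting $T\to\infty$ recovers the variance bound. The dyadic recursion below follows the one that Ibragimov [11] used for variances under $\rho$-mixing. What makes it work under strong mixing is (4.3): the cross term is an inner product of vectors whose squared norms grow only linearly.

*Proof.* **Step 1: a pointwise inequality.** Let $\Phi$ be the even function with $\Phi(0)=\Phi'(0)=0$ and $\Phi''(u)=1/(T+|u|)$. Since $\Phi'(u)=\log(1+u/T)$ is concave for $u\ge0$,

$$\tfrac12|u|\log(1+|u|/T)\le\Phi(u)\le u^2/(2T).$$

Also, $\Phi(u)/u^2=\int_0^1(1-r)\Phi''(ru)\,dr$ decreases in $|u|$. Hence $\sqrt\Phi$ is subadditive.

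Define an odd map $J:\mathbb R\to L^2(0,\infty)$ by

$$J(u)(r)=\operatorname{sgn}(u)\,\frac{1-e^{-r|u|}}r\,e^{-rT/2}.$$

By Fubini's theorem,

$$\langle J(u),J(u')\rangle=\operatorname{sgn}(uu')\int_0^{|u|}\!\!\int_0^{|u'|}\frac{ds\,dt}{T+s+t}.$$

On the other hand, $\Phi(u+u')-\Phi(u)-\Phi(u')=\int_0^u\int_0^{u'}\Phi''(s+t)\,ds\,dt$. If $uu'\ge0$, this equals the inner product above. If $uu'<0$, it equals $-\int_0^{|u|}\int_0^{|u'|}(T+|s-t|)^{-1}ds\,dt$, which is smaller. Finally, $\int_0^{|u|}\int_0^{|u|}(s+t)^{-1}ds\,dt=2|u|\log2$. Therefore

$$\Phi(u+u')\le\Phi(u)+\Phi(u')+\langle J(u),J(u')\rangle,\qquad\|J(u)\|^2\le2|u|.\tag{4.3}$$

**Step 2: short sums.** Let $(\widetilde Z_i)$ be an independent copy of $(Z_i)$, and put

$$V_i=v(\cdot,Z_i)-v(\cdot,\widetilde Z_i),\qquad G(l)=\mathbb E\int\Phi\Big(\sum_{i=1}^lV_i\Big)d\lambda.$$

By Jensen's inequality, it suffices to prove $G(n)\le Cn\Sigma_{n,T}$. We have $\|V_i\|_{L^1(\lambda)}\le2$ and $\|V_i\|_{L^2(\lambda)}\le2$. So (F1) and (F2) give

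$$G(l)\le\frac{Cl}T\sum_{k<l}a_k\le Cl\,\Sigma_{l,T}\qquad\text{for }l\le2T.$$

We may therefore assume $n>2T$. Put $R_j=\max\{G(l)/l:1\le l\le2^jT\}$. Then $R_1\le C\Sigma_{n,T}$.

**Step 3: recursion.** Let $j\ge2$ and $2^{j-1}T<l\le2^jT$, and put $g_j=2^{\lfloor j/2\rfloor}T\le2^{j-1}T$. Split $\{1,\dots,l\}$ into three consecutive blocks of lengths $l_1,g_j,l_2$, with $0\le l_1,l_2\le2^{j-1}T$. Let $S'$ and $S''$ be the sums of the $V_i$ over the two outer blocks.

The elements $J(S')$ and $J(S'')$ of $L^2(\lambda\otimes dr)$ have squared norms at most $4l$, by (4.3). They are centred, because exchanging the two copies changes their signs. Hence (4.3), (F1) and (F2) give

$$\mathbb E\int\Phi(S'+S'')\,d\lambda\le l\,(R_{j-1}+Ca_{g_j}).$$

We restore the middle block using the subadditivity of $\sqrt\Phi$ and Minkowski's inequality:

$$G(l)^{1/2}\le\big(l(R_{j-1}+Ca_{g_j})\big)^{1/2}+(g_jR_{j-1})^{1/2}.$$

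Since $g_j/l\le2^{1-j/2}$, it follows that

$$R_j\le(1+2^{1/2-j/4})^2(R_{j-1}+Ca_{g_j}).$$

The product of these factors converges. If $j_n$ is the least $j$ with $n\le2^jT$, we obtain

$$G(n)/n\le C\Big(R_1+\sum_{j=2}^{j_n}a_{g_j}\Big).$$

Each $g_j$ in this sum has the form $2^iT<n$ with $i\ge1$, and each value occurs at most twice. By monotonicity,
$$a_{2^iT}\le4\sum_{2^{i-1}T\le k<2^iT}\frac{a_k}{T+k}.$$
This proves (4.1). Inequality (4.2) follows from Jensen's inequality, because $u\log(1+u/T)$ is convex on $[0,\infty)$. ∎

### 4.2. Proof of Theorem 3.1

By H2, $\int_Ew_n\,d\mu=\int\mathcal K_n\mathbb 1_E\,d\mu\to\mu(E)$ for every Borel set $E$. The Vitali–Hahn–Saks theorem then shows that $(w_n)$ is uniformly integrable.

Let $g_n$ be measurable functions bounded by $1$, and put

$$Q_n(x)=\frac1{n\phi_n(x)}\sum_{i=1}^nW_n(x,X_i)\,g_n(x,Z_i).$$

We claim that

$$\int\mathbb E|Q_n-\mathbb EQ_n|\,d\mu\to0.\tag{4.4}$$

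Fix $B,L\ge1$, and let $E_n=\{x:n\phi_n(x)\ge e^{LA_n}\}$. Apply Proposition 4.1 with $T=1$, $\lambda=\mathbb 1_{E_n}\phi_n^{-1}\mu$, $M=ne^{-LA_n}$ and

$$v(x,Z_i)=B^{-1}W_n(x,X_i)\,g_n(x,Z_i)\,\mathbb 1\{w_n(X_i)\le B\}.$$

It gives $\Delta\log(1+\Delta e^{LA_n})\le CA_n$. Either $\Delta\le e^{-LA_n/2}$, or the logarithm is at least $LA_n/2$. Since $A_n\ge1$, we get $\Delta\le C/L$ in both cases. Thus

$$\int\mathbb E|Q_n-\mathbb EQ_n|\,d\mu\le2\mu(E_n^c)+2\int_{\{w_n>B\}}w_n\,d\mu+\frac{CB}L.$$

The first term tends to zero by H3. Letting $n$, then $L$, then $B$ tend to infinity proves (4.4). When $g_n(x,Z_i)=g(Y_i)$, the mean $\mathbb EQ_n$ is $\mathcal K_n$ applied to $\mathbb E[g(Y)|X=\cdot\,]$. So H2 gives (3.2).

Now assume H4. By (3.2), every subsequence has a further subsequence along which, $\mathbb P^*$-a.s., the window is eventually nonempty and $\widehat F(y|x)\to F(y|x)$ for all rational $y$. Along it, $\widehat F(\cdot|x)\to F(\cdot|x)$ weakly. Uniqueness of the medians gives first $\widehat m\to m$, and then $\widehat s\to\sigma$. Consequently, for each $t$,

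$$\int\psi\Big(\frac{y-t}{\widehat s(x)}\Big)\widehat F(dy|x)\to\int\psi\Big(\frac{y-t}{\sigma(x)}\Big)F(dy|x).$$

Both sides are nonincreasing in $t$. The limit is positive for $t<\theta(x)$ and negative for $t>\theta(x)$. Hence $\widehat\theta(x)\to\theta(x)$. ∎

### 4.3. Proof of Theorem 3.2

We introduce a small amount of repetition at every time scale. The losses in sample size multiply across scales, whereas the maximal correlation sees only the largest single contribution. Bradley [3] exploited a similar contrast for variances of $\rho$-mixing sequences.

**Step 1: clusters.** For $j\ge1$, put $b_j=a_{4^{j+1}}/4\le1/4$. We define random finite sets of integers, up to translation. A $0$-cluster is a single point. To form a $j$-cluster, take a $(j-1)$-cluster and, with probability $b_j$, append an independent $(j-1)$-cluster to its right. The gap between the two is independent and uniform on $\{4^j+1,\dots,2\cdot4^j\}$.

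By induction, a $j$-cluster has diameter at most $4^{j+1}$ and mean size $m_j=\prod_{i\le j}(1+b_i)$. Its law is invariant under reflection. The level of each gap can be read from its length.

Fix a depth $q$. Let $\nu$ be $1/m_q$ times the sum, over $t\in\mathbb Z$, of the law of a $q$-cluster $S$ with leftmost point $t$. This $\sigma$-finite measure is invariant under translations and reflections, and $\nu(t\in S)=1$ for all $t$.

**Step 2: past and future of one cluster.** Fix $k\ge1$. Put $S_-=S\cap(-\infty,0]$ and $S_+=S\cap[k,\infty)$, and let $t_-=\max S_-$ and $t_+=\min S_+$. We claim that, on $\{S_-\ne\emptyset\}$,

$$\nu\big[t_+^{-1/2}\mathbb 1\{S_+\ne\emptyset\}\,\big|\,S_-\big]\le3a_k(k-t_-)^{-1/2}.\tag{4.5}$$

Let $E$ be a possible value of $S_-$, with maximum $t_-$. Generate $S$ from left to right, and write $\Pr$ for its law given $S\cap(-\infty,t_-]=E$. The set $E$ determines the levels $j$ at which $t_-$ belongs to the first $(j-1)$-cluster of its $j$-cluster. At each of these levels, the decision to append, the gap and the appended piece have not yet been drawn. They are independent and have their original laws. The rest of $S$ consists of the appended pieces, in increasing order of level.

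Let $\Gamma$ be the event that $S$ has no point in $(t_-,0]$, that is, $S_-=E$. Let $\Gamma_j$ be the same event after the piece of level $j$ and its gap are suppressed. Then $\Gamma_j$ is independent of the variables of level $j$, and $\Pr(\Gamma)\ge(1-b_j)\Pr(\Gamma_j)$. Since gaps increase with the level, $\Gamma\subset\Gamma_j$.

Suppose that $\Gamma$ occurs and that $t_+$ lies in the piece of level $j$, whose first point is $u_j$. Then $1\le u_j\le t_+$ and $k-t_-\le4^{j+1}$. Given the other levels, this piece is present with probability $b_j$, and $u_j$ is then uniform on $4^j$ consecutive integers. As $4^{-j}\sum_{u=1}^{4^j}u^{-1/2}\le2\cdot2^{-j}$, the left side of (4.5) is at most

$$\sum_{j:\,4^{j+1}\ge k-t_-}\frac{2b_j}{1-b_j}\,2^{-j}.$$

In this sum $b_j\le a_k/4$, and $\sum2^{-j}\le4(k-t_-)^{-1/2}$. This proves (4.5).

Reflection about $k/2$ gives the symmetric bound, with $S_-$ and $S_+$ exchanged and with $t_+$ and $k-t_-$ exchanged. Let $f(S_-)$ and $g(S_+)$ be in $L^2(\nu)$, with $f(\emptyset)=g(\emptyset)=0$. On the set where both parts are nonempty, put $r=((k-t_-)/t_+)^{1/2}$. The Cauchy–Schwarz inequality on that set gives

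$$\nu(|fg|)\le\nu(f^2r)^{1/2}\,\nu(g^2/r)^{1/2}\le3a_k\|f\|_{L^2(\nu)}\|g\|_{L^2(\nu)}.\tag{4.6}$$

**Step 3: superposition.** We use a version of Matheron's dead leaves model. Take a Poisson process of triples $(S,\tau,z)$ with intensity $\nu\otimes\mathrm{Leb}_{(0,\infty)}\otimes P$. At time $t$, select the triple with the smallest $\tau$ among those with $t\in S$, and let $Z_t$ be its mark $z$. Two times belong to the same class if they select the same triple. Given this stationary partition, the marks of the classes are independent with law $P$.

For square-integrable Poisson functionals $U,V$, Last and Penrose [14, Theorem 1.1] prove that

$$\operatorname{Cov}(U,V)=\sum_{r\ge1}\frac1{r!}\langle\mathbb ED^rU,\mathbb ED^rV\rangle.$$

Here $D^r$ is the $r$-fold difference operator that adds points. The inner product is in $L^2$ of the $r$-th power of the intensity.

Let $\mathcal H_\pm$ be the space of square-integrable functions of $(S_\pm,\tau,z)$ that vanish when $S_\pm=\emptyset$. If $U$ depends on $(Z_t)_{t\le0}$, then $\mathbb ED^rU\in\mathcal H_-^{\otimes r}$. If $V$ depends on $(Z_t)_{t\ge k}$, then $\mathbb ED^rV\in\mathcal H_+^{\otimes r}$.

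Apply (4.6) for each $(\tau,z)$. It shows that the product of the orthogonal projections onto $\mathcal H_-$ and $\mathcal H_+$ has norm at most $\min(1,3a_k)$. The same bound then holds for its tensor powers. Hence

$$|\operatorname{Cov}(U,V)|\le3a_k(\operatorname{Var}U\,\operatorname{Var}V)^{1/2}.$$

Taking indicators gives $\alpha(k)\le a_k$.

**Step 4: counting classes.** Let $r(S)=|S\cap[1,n]|$. A triple $(S,\tau,z)$ is selected at a given $t\in S$ with probability $e^{-\tau}$. By Mecke's formula,

$$\mathbb ED_n\le\iint\min(1,re^{-\tau})\,d\tau\,d\nu=\int_{\{r\ge1\}}(1+\log r)\,d\nu\le2\int\sqrt r\,d\nu\le2\sqrt{n\,\nu(r\ge1)}.$$

The last step uses $\int r\,d\nu=n$.

Let $\ell=\lfloor\log_4n\rfloor$, and suppose $q\ge\ell$. A $q$-cluster contains on average $m_q/m_\ell$ clusters of level $\ell$. Each of them meets $[1,n]$ for at most $n+4^{\ell+1}\le5n$ translations. So $\nu(r\ge1)\le5n/m_\ell$.

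Moreover, $\sum_{4^{j+1}\le k<4^{j+2}}a_k/(k+1)\le\frac32a_{4^{j+1}}$ and $A_{16}\le4$. Hence

$$\log m_\ell\ge\frac18\sum_{j=1}^\ell a_{4^{j+1}}\ge\frac{A_n-4}{12}.$$

Together these bounds give $\mathbb ED_n\le6ne^{-A_n/24}$.

**Step 5: infinite depth.** Let $q\to\infty$ along a subsequence for which the law of the partition converges on every finite interval. The limit is a stationary partition satisfying (ii) for all $n$. With independent marks, the finite-dimensional laws of $(Z_t)$ converge in total variation. The mixing bound therefore passes to cylinder events, and then to all events by approximation. This proves (i).

Given the partition, the window at $x$ is empty with probability $(1-\mu\{W_n(x,\cdot)>0\})^{D_n}$. Jensen's inequality gives (3.3). ∎

### 4.4. Proof of Corollary 3.3

If $\alpha(k)\to0$, the choice $a_k=\alpha(k)$ for $k\ge1$ gives $A_n=o(\log n)$. If $\sum a_k/k<\infty$, then $A_n$ is bounded. All the sufficiency statements follow from (3.1) and Theorem 3.1.

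For necessity, let $X$ be uniform on $[0,1]^p$, and let $Y$ be independent of $X$ with law $N(1,1)$. Then $\theta\equiv1$ and $\mu\{W_n(x,\cdot)>0\}\le Ch_n^p$. Suppose that $nh_n^p\le e^{A_n/24}$ along a subsequence. For the process of Theorem 3.2, (3.3) shows that the probability of an empty window stays bounded away from zero along it. So $\widehat\theta$ is inconsistent.

In (iii), if the series diverges, choose $nh_n^p=e^{A_n/24}\to\infty$. Then $h_n\to0$, because $A_n\le1+\log n$.

In (ii), if the lower limit is not positive, choose $1=n_0<n_1<\cdots$ and $\eta_i\downarrow0$ such that $\eta_1\le1/24$ and $\log(n_ih_{n_i}^p)\le\eta_i\log n_i$ for $i\ge1$. Put $a_k=24\eta_i$ for $n_{i-1}\le k<n_i$. Then $a_k\to0$ and $A_{n_i}\ge24\eta_i\log n_i$, as required. ∎

### 4.5. Proof of Theorem 3.4

Write $N=n\phi_n(x)$, $W_i=W_n(x,X_i)$ and $e_i=\sigma(X_i)\epsilon_i$. Use Theorem 3.1, and (4.4) with $g_n(x,Z_i)=W_i$. Every subsequence then has a further subsequence along which, for $\mu$-a.e. $x$, we have $N\to\infty$, $Nh_n^{2\beta}\to0$ and, in probability,

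$$\frac1N\sum W_i\to1,\qquad\frac1N\sum W_i^2-\kappa_n(x)\to0,\qquad\widehat s\to\sigma(x),\qquad\widehat\theta\to\theta(x).$$

It suffices to prove convergence in law along this subsequence at such a point $x$.

Put $\xi_n(u)=N^{-1/2}\sum W_i\psi(e_ie^{-u})$. The functions $\psi(y)$ and $y\psi'(y)$ are odd and bounded. By H6(i), $\xi_n(u)$ and $\xi_n'(u)$ are sums of martingale differences, and $\mathbb E\xi_n'(u)^2\le C$. Hence, for any $u_0$ and $\eta>0$,

$$\mathbb E\sup_{|u-u_0|\le\eta}|\xi_n(u)-\xi_n(u_0)|\le C\eta.$$

It follows that $\xi_n(\log\widehat s)=\xi_n(\log\sigma(x))+o_P(1)$. Also $\sigma(X_i)/\sigma(x)\to1$ uniformly over the indices with $W_i>0$. A martingale second-moment bound therefore gives

$$\xi_n(\log\widehat s)=N^{-1/2}\sum W_i\psi(\epsilon_i)+o_P(1).$$

The increments of the last sum are $O(N^{-1/2})$. Its conditional variance is $\kappa_n(x)\mathbb E\psi^2(\epsilon_1)+o_P(1)$, and $\kappa_n(x)\ge c$. By the martingale central limit theorem [10, Corollary 3.1], $\kappa_n(x)^{-1/2}\xi_n(\log\widehat s)$ converges in law to $N(0,\mathbb E\psi^2(\epsilon_1))$.

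Let $\zeta=\widehat\theta(x)-\theta(x)$. With probability tending to one, the estimating equation holds. By H6(ii) and the mean value theorem, for some $\zeta^*$ between $0$ and $\zeta$,

$$0=\xi_n(\log\widehat s)-\frac{\sqrt N\,\zeta}{\widehat s}\cdot\frac1N\sum W_i\,\psi'\Big(\frac{e_i-\zeta^*}{\widehat s}\Big)+O_P(\sqrt N\,h_n^\beta).$$

Since $\psi'$ is continuous and vanishes at infinity, $\psi'(ry+t)\to\psi'(y)$ uniformly in $y$ as $(r,t)\to(1,0)$. The average above is thus $N^{-1}\sum W_i\psi'(\epsilon_i)+o_P(1)$. This tends to $\mathbb E\psi'(\epsilon_1)$, by another martingale second-moment bound. Slutsky's lemma completes the proof. ∎

### 4.6. Proof of Theorem 3.5

**(i)** Apply (4.2) with $\lambda=\phi_n^{-1}\mu$, $M=|\mathcal N_\delta|$ and $T=\lceil\delta^{-1/\gamma}\rceil$. Take $v(x,Z_i)=W_n(x,X_i)g(x,Y_i)$, where $|g|\le1$. We have $\Sigma_{n,T}\le CT^{-\gamma}\le C\delta$ and $n/(MT)\ge1/(2\delta)$. Hence $\Delta\le C\delta$.

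The cells have diameter at most $2\delta^{1/\beta}$, so the bias is at most $2\delta$. Apply these two bounds to $g$ and to the constant $1$. We find that the window is empty with $\mathbb P^*$-probability at most $C\delta$, and that

$$\int\mathbb E\Big|\int g(x,y)\,(\widehat F-F)(dy|x)\Big|\,\mu(dx)\le C\delta.\tag{4.7}$$

Over $\mathcal C$, the quantities $m$, $\log\sigma$ and $\theta$ stay in a fixed compact set. The conditional densities are uniformly bounded below on compact sets. So is the absolute value of the derivative in $t$ of the left side of (1.1).

Let $t$ be small. By (4.7) and Markov's inequality, each of the following successive conclusions fails with $\mathbb P^*$-probability at most $C\delta/t$.

1. The functions $\mathbb 1\{y\le m(x)\pm t\}$ give $|\widehat m-m|\le t$.
2. The functions $\mathbb 1\{|y-m(x)|\le\sigma(x)\pm t\}$ then give $|\widehat s-\sigma|\le2t$. By H5, it follows that $\sup_u|\psi(u/\widehat s)-\psi(u/\sigma)|\le C_1t$.
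3. For $C_2$ large, the functions $\psi((y-\theta(x)\pm C_2t)/\sigma(x))$ have conditional means of opposite signs and of modulus at least $2C_1t$. They then give $|\widehat\theta-\theta|\le C_2t$.

This proves (i) for small $t$. The remaining values $t\le1$ follow by increasing $C$.

**(ii)** Let $\mu$ be uniform on $\mathcal N_\delta$, and choose the values $\theta(x)\in\{0,\delta/4\}$ by independent fair coins. Let $P_\theta$ have design $\mu$ and conditional density $f_0(y-\theta(x))$. It satisfies the density conditions of $\mathcal C$, and its robust regression is $\theta$ by symmetry. Write $P_0$ for the law with $\theta\equiv0$.

Put $q=\lfloor\delta^{-1/\gamma}\rfloor$, $b=\delta/(2q)$ and $\pi=1-(1-b)^q$. Then $\delta/4\le\pi\le\delta/2$. Since
$$f_0(y-\theta(x))\ge e^{-\delta/4}f_0(y)\ge(1-\pi)f_0(y),$$
we can write $P_\theta=(1-\pi)P_0+\pi P_\theta'$. The law $P'_\theta$ has design $\mu$, and its conditional law at $x$ depends only on $\theta(x)$.

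Take independent i.i.d. sequences $U_t\sim P_0$, $U_t'\sim P'_\theta$ and $I_t\sim\mathrm{Bernoulli}(b)$. If $I_j=1$ for some $j\in(t-q,t]$, let $Z_t=U'_j$ for the last such $j$. Otherwise let $Z_t=U_t$. This sequence is stationary with marginal $P_\theta$, and $\alpha(k)=0$ for $k\ge q$.

Setting $I_j=0$ for all $j\le0$ makes $(Z_t)_{t\ge1}$ independent of the past, and changes it with probability at most $\pi$. So $\alpha(k)\le2\pi\le\delta\le k^{-\gamma}$ for $1\le k<q$. The process therefore belongs to $\mathcal C$.

Fix $x\in\mathcal N_\delta$. The probability that some $U'_j$ with $I_j=1$ and $1-q<j\le n$ has covariate $x$ is at most

$$\frac{(n+q)b}{|\mathcal N_\delta|}\le\frac n{n(\delta)}+\frac\delta2\le\frac12.$$

Conditionally on the complementary event, $\theta(x)$ is still a fair choice independent of the data. Any estimator then errs at $x$ by at least $\delta/8$ with probability at least $1/2$. Averaging over $x$ and $\theta$ proves (ii). ∎
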